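# Hybrid conjugate gradient methods converge on smooth shallow neural networks, where both parent methods can fail

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for conjugate gradient (CG) methods usually assume a Lipschitz gradient, and often a bounded level set. Neural network losses generally have neither. We prove that a class of unrestarted hybrid CG methods satisfies $\liminf\|g_k\|=0$ under the strong Wolfe line search on every one-hidden-layer network with the usual smooth activations and losses, for all finite datasets and initial weights. The class contains the Hu-Storey hybrid (with Wolfe parameter $\sigma<1/2$), the Dai-Yuan hybrid and a clipped form of the hybrid Dai-Liao method hDL$^+$. Neither parent family has this property. On a network with one tanh neuron and a slowly saturating output unit, Dai-Liao-type methods with exact steps can have gradients tending to infinity. If the output bias is trained, they can also stall above the infimum to which the hybrids converge. On the same network without that bias, the Fletcher-Reeves and Dai-Yuan gradients stay away from zero for an open set of initial weights, whichever strong Wolfe steps follow an exact first step. The convergence theorem holds for all definable functions that are bounded below and have at most quadratic Hessian growth, and the exponent two is optimal.

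**Keywords:** hybrid conjugate gradient method; Dai-Liao method; artificial neural networks; global convergence; o-minimal structures

**Mathematics Subject Classification:** 65K05, 90C26, 90C30, 68T07

## 1. Introduction

Artificial neural networks are widely used in computer-aided diagnosis, and CG methods are attractive for training them because they need little memory and no learning rate. Recently, Mehamdia et al. [13] introduced the hybrid Dai-Liao method hDL$^+$ and reported that it trains sigmoid networks for breast cancer and ECG classification better than the Hestenes-Stiefel method. Their convergence theorem assumes a bounded level set and a Lipschitz gradient.

These assumptions are standard, but they do not describe network training. A level set that contains a constant predictor with zero output weights is unbounded, and the curvature grows with the weights. Kranz et al. [12] showed that the weights can actually diverge. They analyzed gradient flows by o-minimal geometry and identified the uncontrolled Hessian as the main obstacle for discrete methods. Patel and Berahas [14] showed that even gradient descent with diminishing steps can fail when the gradient is only locally Lipschitz.

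The classical CG theory has two branches. Al-Baali [1] and Dai and Yuan [5] proved convergence of the Fletcher-Reeves (FR) and Dai-Yuan (DY) methods for Lipschitz gradients. Powell [16] showed that the Polak-Ribière-Polyak (PRP) method can cycle. Gilbert and Nocedal [8] repaired it by truncation, and their analysis underlies the methods of Dai and Liao [4], Hager and Zhang [9], and Dai and Kou [3]. Dai et al. [2] showed that this second branch needs the bounded level set. Thompson [17] gave earlier examples of failure on functions with singularities.

Hybrid methods, introduced by Touati-Ahmed and Storey [18] and developed in [6,11], combine the two branches. Their convergence theorems are inherited from one parent, so the case for hybridization has been mainly numerical [10]. Two questions therefore lie behind [13]. Does an unrestarted CG method converge on a network loss without assumptions on its iterates? Does a hybrid have a guarantee that both parents lack?

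We answer both questions affirmatively for one hidden layer.

- Hybrid methods converge on all smooth shallow networks of the class in Section 2.1 (Theorem 5.1 and Corollary 5.1). Deeper sigmoid networks are covered if the weights between hidden layers are penalized.
- On one explicit network of this class, both parent families can fail (Theorems 6.1 and 6.2).
- The quadratic Hessian growth allowed in Theorem 5.1 is optimal. Without the penalty, the network result does not extend to two hidden layers with general activations and losses (Theorem 6.3).

To our knowledge, these are the first results that separate a hybrid from both of its parents by global convergence.

Section 2 describes the networks, and Section 3 recalls the CG formulas. Section 4 defines the hybrid class and proves sufficient descent. Section 5 proves global convergence. Section 6 contains the comparison with the parent methods, and Section 7 concludes.

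## 2. Neural network training

### 2.1. Training formulation

A network with one hidden layer maps an input $X$ to $N(X)=V\varphi(WX+B)+c$, where $\varphi$ acts componentwise and biases may be omitted. With all parameters collected in $x\in\mathbb R^n$, the training loss is the finite sum

$$f(x)=\sum_i \ell_i(N(X_i)). \tag{2.1}$$

The function $\ell_i$ includes the label and the output activation.

We call $\varphi$ and the $\ell_i$ *admissible* if they are $C^2$ and definable in a common o-minimal structure, $\ell_i\ge0$, and $\varphi'$, $\varphi''$, $\nabla^2\ell_i$ are bounded. Semialgebraic functions, exp, log, arctan and erf are definable in one such structure [19]. Hence the logistic, tanh, softplus and GELU activations are admissible. So are the squared error with linear or logistic output and the softmax cross-entropy.

We use two facts from [7]. Definability is preserved by algebraic operations, maxima, composition and differentiation. In a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.

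### 2.2. A test network and dataset

Section 6 uses three inputs $(X_0,X)\in\mathbb R\times\mathbb R^2$ and one hidden neuron:

$$N=c+z\tanh(bX_0+w^TX).$$

Label 1 has loss $\ell(N)$ and label 0 has loss $\ell(-N)$, where $\ell$ is either of

$$\ell(u)=-\log\Big(\frac12+\frac{\arctan u}{\pi}\Big),\qquad \ell(u)=\Big(1+\big(u+\sqrt{1+u^2}\big)^{1/2}\Big)^{-2}.$$

The first is the cross-entropy with an arctan output unit. The second is the squared error with an algebraic sigmoid output. Both are admissible.

The dataset consists of $(1,0,0)$ with label 1, and the points $(0,X_j)$ with each of the two labels. Here $X_1,\dots,X_{20}$ are the vertices of a regular polygon centered at the origin, with one vertex on the first axis. After multiplication by a positive constant and subtraction of a constant, the loss is

$$f(z,b,w,c)=\psi(c+z\tanh b)+\sum_{j=1}^{20}m\big(c+z\tanh(w^TX_j)\big). \tag{2.2}$$

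Here $\psi$ is a multiple of $\ell$ with $\psi>0$ and $\psi'<0$. As $u\to+\infty$, we have $\psi\sim u^{-1}$, $\psi'\sim-u^{-2}$ and $\psi''=O(u^{-3})$. The function $m(u)=\psi(u)+\psi(-u)-2\psi(0)$ is even, analytic, nonpolynomial and increasing on $[0,\infty)$, with $m''(0)>0$. Thus $\inf f=0$.

Choose the radius $\varrho$ of the polygon so that $10\varrho^2m''(0)=1$, and put $K=20m''(0)$ and $\omega=zw$. The sum in (2.2) equals $\Theta(\omega,c,z^{-2})$, where $\Theta$ is analytic near the origin, even in $\omega$ and in $c$, and

$$\Theta=\tfrac12(\|\omega\|^2+Kc^2)+O(\|(\omega,c)\|^4).$$

If $f$ is small, then $z\tanh b$ is large and $\omega,c$ are small. As $(\omega,c,1/z)\to0$,

$$\begin{aligned}
\nabla_wf&=z\big(\omega+O(\|\omega\|(\|\omega\|^2+c^2))\big),&\partial_bf&=z\psi'/\cosh^2b,\\
\partial_zf&=\psi'\tanh b+(1+o(1))\|\omega\|^2/z,&\partial_cf&=\psi'+(K+o(1))c,
\end{aligned}\tag{2.3}$$

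where $\psi'$ is evaluated at $c+z\tanh b$. For large positive $z$ and $b$, we have $\psi'=-(1+o(1))z^{-2}$.

## 3. Conjugate gradient methods

Write $g=\nabla f$, $g_k=g(x_k)$, $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. We assume $g_k\ne0$, since otherwise the method stops. A CG method sets

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{3.1}$$

The steps satisfy the strong Wolfe conditions with $0<\delta<\sigma<1$:

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k. \tag{3.2}$$

A step is *exact* if $g_{k+1}^Td_k=0$.

The first parent family consists of

$$\beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}.$$

The second contains

$$\beta_k^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\qquad \beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta_k^{DL+}=\max\{\beta_k^{HS},0\}-t_k\frac{g_{k+1}^Ts_k}{d_k^Ty_k}.$$

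We call a formula *Dai-Liao-type* if it equals $\beta_k^{HS}$ whenever the steps are exact and $\beta_k^{HS}>0$. This includes HS, PRP, their positive parts, DL$^+$ with any $t_k$, and the formulas of [3,9].

The hybrids of Hu and Storey [11] and Dai and Yuan [6] are

$$\beta_k^{HuS}=\max\{0,\min\{\beta_k^{PRP},\beta_k^{FR}\}\},\qquad \beta_k^{hDY}=\max\{0,\min\{\beta_k^{HS},\beta_k^{DY}\}\}.$$

The hDL$^+$ method [13] uses $\beta_k^{DL+}$ if $g_{k+1}^Td_k>0$ and $d_k^Ty_k>\|g_k\|^2$. Otherwise it uses

$$\beta_k^{hDL^+}=\frac{(1-\tau_k)\rho_k^{-1}\big(1-\max\{\cos\xi_k,0\}^2\big)\|g_{k+1}\|^2-t_kg_{k+1}^Ts_k}{\max\{\|g_k\|^2,d_k^Ty_k\}+\mu|g_{k+1}^Td_k|}.$$

Here $\xi_k$ is the angle between $g_k$ and $g_{k+1}$, $\tau_k=|g_{k+1}^Td_k/g_k^Td_k|$, $\rho_k=1+\varsigma\min\{\cos\xi_k,0\}^2$, $\varsigma\ge1$ and $\mu\ge0$. We take $t_k=\varpi\|y_k\|^2/s_k^Ty_k$ with a constant $\varpi>0$, and we do not assume that $t_k$ is bounded.

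## 4. The hybrid conjugate gradient algorithm

### 4.1. The hybrid condition and associated algorithm

Let $\bar\beta_k$ denote either $\beta_k^{DY}$ for all $k$, or $\beta_k^{FR}$ for all $k$. In the second case we always assume $\sigma<1/2$.

**Property (H).** We have $0\le\beta_k\le\bar\beta_k$, and there are constants $\kappa>0$ and $\theta\in(0,1)$ such that

$$\|y_k\|\le\kappa\|g_{k+1}\|\quad\Longrightarrow\quad\beta_k\le\theta\bar\beta_k .$$

The upper bound comes from the first parent family. The implication comes from the second, and is related to Property (\*) of [8].

**Algorithm 1.**

- **Step 0:** Choose $x_0$, and set $d_0=-g_0$ and $k=0$.
- **Step 1:** Stop if $g_k=0$.
- **Step 2:** Find any $\alpha_k>0$ satisfying (3.2), and compute $x_{k+1}$.
- **Step 3:** Compute $\beta_k$ by a rule with Property (H), and $d_{k+1}$ by (3.1).
- **Step 4:** Increase $k$ and return to Step 1.

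**Lemma 4.1.** *Property (H) holds for $\beta_k^{HuS}$, for $\beta_k^{hDY}$, and for the clipped parameter $\max\{0,\min\{\beta_k^{hDL^+},\beta_k^{DY}\}\}$. The clipping is inactive after an exact step.*

*Proof.* For the first two rules, use

$$\beta_k^{PRP}/\beta_k^{FR}=\beta_k^{HS}/\beta_k^{DY}\le\|y_k\|/\|g_{k+1}\|.$$

For the third, let $\|y_k\|\le\kappa\|g_{k+1}\|$ with $\kappa<1$. Then $\xi_k$ is acute and $\sin\xi_k\le\kappa$. By (3.2), $|t_kg_{k+1}^Ts_k|\le\varpi\sigma\|y_k\|^2/(1-\sigma)$, and the denominators in both branches are at least $d_k^Ty_k>0$. Therefore

$$\beta_k^{hDL^+}\le\Big(\kappa+\frac{\varpi\sigma\kappa^2}{1-\sigma}\Big)\beta_k^{DY},$$

and the factor is below one for small $\kappa$. After an exact step, the displayed formula in Section 3 applies and has its value in $[0,\beta_k^{DY}]$. □

### 4.2. The sufficient descent property

Put $e_k=g_k/\|g_k\|^2$. The next result recasts estimates from [1,5,6] in the form that we need.

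**Theorem 4.1.** *Suppose that (3.1) and (3.2) hold with $0\le\beta_k\le\bar\beta_k$. There is $r=r(\sigma)>0$ such that $g_k^Td_k\le-r\|g_k\|^2$. Moreover, there are positive multiples $p_k$ of $d_k$, with $p_0=-e_0$ and $r\le-g_k^Tp_k\le2$, such that*

$$p_{k+1}=h_kp_k-\eta_ke_{k+1},\qquad 0\le h_k\le1,\qquad|\eta_k-1|\le\sigma, \tag{4.1}$$

$$\|p_{k+1}\|^2\le h_k^2\|p_k\|^2+3\|e_{k+1}\|^2. \tag{4.2}$$

*If $\beta_k=\bar\beta_k$, then $h_k=1$. If $\beta_k\le\theta\bar\beta_k$ with $\theta<1$, then $h_k\le\bar\theta$ for a constant $\bar\theta=\bar\theta(\theta,\sigma)<1$.*

*Proof.* We use induction, writing $\beta_k=\vartheta\bar\beta_k$ and $\tau=g_{k+1}^Tp_k$.

*Case (i): $\bar\beta_k=\beta_k^{FR}$.* Take $p_k=d_k/\|g_k\|^2$. Then (4.1) holds with $h_k=\vartheta$ and $\eta_k=1$. Since $|\tau|\le2\sigma<1$, we obtain $-g_{k+1}^Tp_{k+1}=1-\vartheta\tau\in[1-2\sigma,2]$. Also

$$\|p_{k+1}\|^2=h_k^2\|p_k\|^2+(1-2\vartheta\tau)\|e_{k+1}\|^2.$$

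The claims follow with $r=1-2\sigma$.

*Case (ii): $\bar\beta_k=\beta_k^{DY}$.* Take $p_k=d_k/(-g_k^Td_k)$, so that $|\tau|\le\sigma$. With $\Delta=\vartheta+(1-\vartheta)(1+\tau)$, substitution in (3.1) gives

$$-g_{k+1}^Td_{k+1}=\frac{\Delta}{1+\tau}\|g_{k+1}\|^2,\qquad h_k=\frac{\vartheta}{\Delta},\qquad\eta_k=\frac{1+\tau}{\Delta}.$$

Both $\Delta$ and $\eta_k$ lie between $1$ and $1+\tau$. We may thus take $r=1/(1+\sigma)$ and $\bar\theta=\theta/(\theta+(1-\theta)(1-\sigma))$. Finally, $h_k\tau=\eta_k-1$ gives

$$\|p_{k+1}\|^2=h_k^2\|p_k\|^2+(2\eta_k-\eta_k^2)\|e_{k+1}\|^2.\qquad\square$$

From now on we write $s_k=a_kp_k$. Conditions (3.2) imply

$$\delta ra_k\le f_k-f_{k+1},\qquad y_k^Tp_k\ge(1-\sigma)r. \tag{4.3}$$

## 5. Global convergence

**Assumption 1.** *The function $f:\mathbb R^n\to\mathbb R$ is $C^1$, bounded below, and definable in an o-minimal structure.*

**Assumption 2 (growth exponent $\nu$).** *There is $L>0$ such that*

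$$\|g(x')-g(x)\|\le L(1+\|x\|)^{\nu}\|x'-x\|$$

*whenever $f(x)\le f(x_0)$ and $\|x'-x\|\le(1+\|x\|)^{-1}$.*

Gilbert and Nocedal [8] observed that a nonconvergent run is nearly straight, and obtained a contradiction from the bounded level set. We use instead the fact that a definable gradient cannot oscillate indefinitely along a line.

**Lemma 5.1.** *Let Assumption 1 hold, let $\gamma>0$, and put $E(x)=g(x)/\max\{\|g(x)\|,\gamma\}^2$. There is $\Gamma<\infty$ such that, for all $x,p\in\mathbb R^n$ and all $t_0\le\dots\le t_l$,*

$$\sum_{j<l}\|E(x+t_{j+1}p)-E(x+t_jp)\|\le\Gamma.$$

*Proof.* The sets $\{t:E_i(x+tp)=\lambda\}$ form definable families, so each has at most $N_0$ components, with $N_0$ independent of $i,x,p,\lambda$. Put $v_j=E_i(x+t_jp)$ and let $\lambda$ differ from every $v_j$. If $\lambda$ lies between $v_j$ and $v_{j+1}$, then $(t_j,t_{j+1})$ contains a component. This happens for at most $N_0$ indices. Integration over $|\lambda|\le1/\gamma$ gives $\sum_j|v_{j+1}-v_j|\le2N_0/\gamma$. Take $\Gamma=2nN_0/\gamma$. □

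Suppose now that a run of Algorithm 1 satisfies

$$\|g_k\|\ge\gamma>0\quad\text{for all }k. \tag{5.1}$$

Call step $j$ *damped* if $\|y_j\|\le\kappa\|g_{j+1}\|$. Put $M=2\Gamma/\kappa+1/\gamma$ and $M'=M+2/\gamma$.

We divide the run into consecutive blocks. A block starting at $k$ ends at the first $l>k$ for which step $l-1$ is damped or $\sum_{j=k}^{l-1}\|e_j\|\ge M$. The next block starts at $l$. Every finite block satisfies

$$\sum_{j=k}^{l}\|e_j\|\le M'. \tag{5.2}$$

A finite block is *full* if none of its steps is damped.

**Lemma 5.2.** *Let Assumptions 1 and 2 with $\nu=2$ hold, together with (5.1). There is $c_1>0$ such that every full block satisfies*

$$\sum_{j=k}^{l-1}a_j\ge\frac{c_1}{R^2},\qquad R=1+\max_{k\le j\le l}\|x_j\|.$$

*Proof.* Denote the sum by $A$. By (4.1) and (5.2), each $p_j$ in the block lies within $2M'$ of a nonnegative multiple of $p_k$. Hence there are points $\tilde x_j=x_k+t_jp_k$, with $t_j$ nondecreasing, such that $\|\tilde x_j-x_j\|\le2M'A$ for $k\le j\le l$.

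Let $\varepsilon=\min\{1/2,\kappa/16\}$, and suppose that $2M'A\le\min\{1,\varepsilon\gamma/L\}R^{-2}$. Assumption 2 gives $\|g(\tilde x_j)-g_j\|\le\varepsilon\|g_j\|$. On the ball with center $g_j$ and radius $\|g_j\|/2$, the map $v\mapsto v/\max\{\|v\|,\gamma\}^2$ has Lipschitz constant at most $4/\|g_j\|^2$. Therefore

$$\|E(\tilde x_j)-e_j\|\le\frac\kappa4\|e_j\|.$$

Since no step is damped,

$$\|e_{j+1}-e_j\|=\frac{\|y_j\|}{\|g_j\|\,\|g_{j+1}\|}>\kappa\|e_j\|.$$

Combining these inequalities yields

$$\sum_{j=k}^{l-1}\|E(\tilde x_{j+1})-E(\tilde x_j)\|\ge\frac\kappa2\sum_{j=k}^{l-1}\|e_j\|-\frac{\kappa}{4\gamma}\ge\frac{\kappa M}{2}-\frac{\kappa}{4\gamma}>\Gamma,$$

which contradicts Lemma 5.1. □

**Theorem 5.1.** *Under Assumptions 1 and 2 with $\nu=2$, Algorithm 1 either stops at a stationary point or satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Otherwise (5.1) holds for some $\gamma$. By (4.3), $\sum_ka_k<\infty$. Put

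$$C_0=3M'/\gamma,\qquad C_1=\max\{\|p_0\|^2,\ C_0/(1-\bar\theta^2)\}.$$

By (4.2) and (5.2), $\|p_j\|^2\le\|p_k\|^2+C_0$ throughout a block starting at $k$. This also holds for a block that never ends. If the block ends with a damped step, then $\|p_l\|^2\le\bar\theta^2\|p_k\|^2+C_0$. By induction,

$$\|p_k\|^2\le C_1+C_0i \tag{5.3}$$

at the start of any block preceded by exactly $i$ full blocks.

Consequently, all iterates up to the end of the $i$-th full block satisfy

$$\|x_j\|\le\|x_0\|+\sqrt{C_1+C_0i}\,\sum_ka_k=O(\sqrt i).$$

By Lemma 5.2, that block contributes at least $c_2/i$ to $\sum_ka_k$, for a constant $c_2>0$. Since the harmonic series diverges, there are only finitely many full blocks.

Then $\{p_k\}$ is bounded by (5.3), so $\sum_k\|s_k\|<\infty$. The iterates converge, and hence $y_k^Tp_k\to0$. This contradicts (4.3). □

**Corollary 5.1.** *For every finite dataset and all initial weights, the conclusion of Theorem 5.1 holds for:*

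*(a) every one-hidden-layer network with admissible activation and losses;*

*(b) every feedforward network with a bounded admissible activation and admissible losses, if a penalty $\lambda\sum_j\|W_j\|_F^2$ with $\lambda>0$ is placed on the matrices joining two hidden layers.*

*Proof.* Assumption 1 is clear. Let $f(x)\le f(x_0)$ and $R=1+\|x\|$, and consider the ball of radius $1/R$ about $x$. On this ball, the first and second derivatives of $N(X_i)$ with respect to the parameters are $O(R)$. In case (b), this uses the boundedness of the hidden outputs and of the penalized matrices.

A nonnegative function with bounded Hessian satisfies $\|\nabla\ell_i\|^2\le C\ell_i$, so $\nabla\ell_i=O(1)$ at $x$. The outputs vary by $O(1)$ on the ball, so the same bound holds throughout it. The chain rule gives $\|\nabla^2f\|=O(R^2)$ there, which is Assumption 2. □

For the 30-10-5-1 network of [13], part (b) requires penalizing 50 of the 371 parameters.

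## 6. Comparison with the parent methods

Throughout this section we fix $\delta<1/4$, which includes the parameters used in [13]. The constructions involve a large parameter $Z$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are independent of $Z$ and $k$, and $o(1)$ tends to zero as $Z\to\infty$, uniformly in $k$. Subscripts $z,b,w,c$ denote components.

### 6.1. Hybrid methods on the test network

**Proposition 6.1.** *For the loss (2.2), with or without the bias $c$, Algorithm 1 satisfies $f_k\to\inf f=0$ whenever $f(x_0)$ is sufficiently small.*

*Proof.* Take a subsequence with $g_k\to0$. By (2.3), first $\omega\to0$, and then $\psi'\tanh b\to0$ and $z\psi'/\cosh^2b\to0$. Since $|z|\ge1$, we have $|\tanh b|+|z|/\cosh^2b\ge1$. Thus $\psi'\to0$, and hence $\psi\to0$. The formula for $\partial_cf$ gives $c\to0$. So $f_k\to0$ along the subsequence, and $\{f_k\}$ is monotone. □

### 6.2. Dai-Liao-type methods

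Like Powell [16], we construct an orbit that repeats under a scaling. Here the objective is fixed in advance, and only the initial point is chosen.

**Theorem 6.1.** *For the loss (2.2), with or without the bias $c$, there are initial weights with arbitrarily small loss and exact steps satisfying (3.2) for which every Dai-Liao-type method has $\|g_k\|\to\infty$. If $c$ is trained, then also $\lim f_k>\inf f$.*

*Proof.* We treat the case with the bias. For the other case, delete $c$, $v$ and $\chi_3$ below. By reflection symmetry the subspace $w_2=0$ is invariant, so we regard $w$ as a scalar. For exact steps, $p_k=d_k/\|g_k\|^2$ satisfies

$$g_k^Tp_k=-1,\qquad p_{k+1}=h_kp_k-e_{k+1},\qquad h_k=1-\frac{g_k^Tg_{k+1}}{\|g_{k+1}\|^2},$$

as long as $h_k>0$.

*Step 1: The scaled iteration.* Define the state

$$u=z^{3/2}|w|,\qquad q=p_z/z^2,\qquad v=Zzp_c.$$

Suppose that it is near the point $(u_*,q_*,0)$ of Step 2, and that

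$$z\ge Z,\qquad b\gtrsim z,\qquad p_b\asymp p_z,\qquad c=O(Z^{-2}). \tag{6.1}$$

By symmetry assume $w>0$. From (2.3),

$$g_w=(u+o(1))z^{1/2},\qquad g_z=(u^2-1+o(1))z^{-2},\qquad g_c=O(Z^{-2}),$$

and $g_b$ is exponentially small in $z$. With $Q=q(1-u^2)$ and $P=(1-Q)/u$, the relation $g^Tp=-1$ gives $p_w=-(P+o(1))z^{-1/2}$.

For bounded $t\ge0$, the first two derivatives of $t\mapsto zf(x+tp/z)$ differ by $o(1)$ from those of

$$\frac1{1+tq}+\frac12(1+tq)^2(u-tP)^2.$$

This function is strictly convex for $t>u/P$ and has a nondegenerate minimum there. We take the nearby exact step of $f$, which depends continuously on the data. It reverses the sign of $w$.

Let primes denote new values, and put $\lambda=z'/z$. Up to $o(1)$, the step is described by

$$\begin{aligned}
(\lambda-1)(1-Q)&=qu\,(u+u'\lambda^{-3/2}),\\
qu(1-u'^2)&=u'\lambda^{5/2}(1-Q),\\
h=1+\frac{u}{u'\lambda^{1/2}},\qquad q'&=\frac{hq}{\lambda^2},\qquad v'=\lambda hv.
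\end{aligned}\tag{6.2}$$

The first equation places the new point on the ray, and the second expresses exactness. In particular, $h>0$.

*Step 2: A hyperbolic fixed point.* Let $\zeta=1.16730\ldots$ be the positive root of $\zeta^5=\zeta+1$. Substitution shows that (6.2) has a fixed point with $v=0$ and

$$\lambda=\zeta^2,\qquad h=\zeta^4,\qquad Q=\frac{\zeta^5}{1+\zeta^5},\qquad\frac{1-u_*^2}{u_*^2}=\frac{\zeta^5+\zeta^2}{\zeta^2-1}.$$

Thus $u_*^2\approx0.09315$ and $q_*\approx0.75456$. The ratio $(f_k-f_{k+1})/(-g_k^Ts_k)$ at this point is $(1+u_*^2/2)q_*/\lambda\approx0.58$. Nearby exact steps therefore satisfy (3.2).

Let hats denote logarithmic differentials. Differentiation of (6.2) gives, to three decimals,

$$\begin{aligned}
4.337\hat\lambda-0.386\hat u'&=1.169\hat u+3.167\hat q,\\
2.500\hat\lambda+1.205\hat u'&=0.555\hat u+3.167\hat q,\\
\hat q'&=\hat q+0.461(\hat u-\hat u')-2.231\hat\lambda.
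\end{aligned}$$

The map $(\hat u,\hat q)\mapsto(\hat u',\hat q')$ has trace in $(-1.34,-1.32)$ and determinant in $(0.17,0.20)$. Its eigenvalues are real, with $|D_1|<0.2$ and $|D_2|>1.1$. The eigenvalue for $v$ is $D_3=\zeta^6>2$.

We use local coordinates $\xi\in\mathbb R^3$ centered at the fixed point, in which the derivative is $D=\operatorname{diag}(D_1,D_2,D_3)$.

*Step 3: The first step.* Take parameters $\chi_1,\chi_2>0$ and $\chi_3$ in a compact set. Put $z_0=Z$, and choose $b_0>0$ with $\cosh^2b_0=Z/\chi_2$. By the implicit function theorem, we can choose $w_0,c_0$ continuously so that $g_w=-\chi_1Z^{-9/2}$ and $g_c=-\chi_3Z^{-6}$. Then

$$\omega_0=O(Z^{-11/2}),\qquad c_0=\frac{1+o(1)}{KZ^2}.$$

With $q_0=1/(1+\chi_2^2)$, the components of $p_0$ are, up to factors $1+o(1)$,

$$(p_z,p_b,p_w,p_c)=q_0\,(Z^2,\ \chi_2Z^2,\ \chi_1Z^{-1/2},\ \chi_3Z^{-2}).$$

At the point of the ray where $z=\lambda Z$ with $\lambda>1$, we have $b\asymp Z$. The function $Zf$ converges, locally in $C^2$ on $\lambda>1$, to

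$$1/\lambda+\chi_1^2\lambda^2(\lambda-1)^2/2.$$

Its nondegenerate minimizer $\lambda_0$ solves $\chi_1^2\lambda_0^3(\lambda_0-1)(2\lambda_0-1)=1$. Take the nearby exact step. Since $h_0=1$, the new state satisfies (6.1) and, up to $o(1)$,

$$u_1^2=\frac{\lambda_0-1}{2\lambda_0-1},\qquad q_1=\frac{q_0}{\lambda_0^2},\qquad v_1=\lambda_0q_0\chi_3. \tag{6.3}$$

The value $u_1=u_*$ corresponds to $\lambda_0\approx1.1145$, and $q_*\lambda_0^2\approx0.937<1$. Hence every state near the fixed point arises in (6.3) from parameters that depend continuously on it. The decrease ratio of this step is close to $0.50$, so (3.2) holds.

*Step 4: An orbit that stays near the fixed point.* Let $\mathcal B$ be the cube $\|\xi\|_\infty\le\varepsilon$. Given $\xi_0\in2\mathcal B$ and $\xi_1,\xi_2,\ldots\in\mathcal B$, first perform Step 3 with the parameters that (6.3) assigns to $\xi_0$. Write the resulting state as $\xi_0+\epsilon_0$.

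At each stage $k\ge1$, keep $z$, $b$, $c$, $p_b/p_z$ and the sign of $w$. Reset the state to $\xi_k$, determine $p_w$ from $g^Tp=-1$, and perform Step 1. Write the resulting state as $D\xi_k+\epsilon_k$.

For small $\varepsilon$ and large $Z$, each such stage multiplies $z$ by at least $1.3$. It multiplies $p_b/p_z$ by $1+O(z^{-5})$ and changes $c$ by $O(Z^{-1}z^{-2})$. The increment of $b$ is $p_b/p_z$ times that of $z$. Thus (6.1) persists with uniform constants, and $c$ changes by $O(Z^{-3})$ in total.

Choosing first $\varepsilon$ small and then $Z$ large gives $\|\epsilon_k\|_\infty\le\varepsilon/10$ for all $k$. Each $\epsilon_k$ is a continuous function of $\xi_0,\dots,\xi_k$. The simultaneous assignments

$$\xi_0\leftarrow\xi_1-\epsilon_0,\qquad\xi_1^{(1)}\leftarrow0,\qquad\xi_{k+1}^{(1)}\leftarrow D_1\xi_k^{(1)}+\epsilon_k^{(1)},\qquad\xi_k^{(i)}\leftarrow\frac{\xi_{k+1}^{(i)}-\epsilon_k^{(i)}}{D_i},$$

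for $k\ge1$ and $i=2,3$, define a continuous self-map of $2\mathcal B\times\mathcal B^{\mathbb N}$ in the product topology. By the Schauder-Tychonoff theorem, it has a fixed point.

At this fixed point no reset changes anything, so we have a true run of the method. Along it, $\|g_k\|\asymp z_k^{1/2}\to\infty$. Moreover, $c_k\to c_\infty=(1+o(1))/(KZ^2)\ne0$, and so $f_k\to20\,m(c_\infty)>0$. Finally, $f(x_0)=O(1/Z)$. □

By Proposition 6.1, every method with Property (H) converges to the infimum from these same initial weights.

### 6.3. The Fletcher-Reeves and Dai-Yuan methods

These methods fail for a different reason, related to the jamming described by Powell [15]. They almost conserve an angular momentum, which keeps the weights from approaching the axis $w=0$ quickly enough.

**Theorem 6.2.** *For the loss (2.2) without the bias $c$, there is a nonempty open set of initial weights with the following property. The step to the first stationary point along $-g_0$ satisfies (3.2). After this step, for every choice of strong Wolfe steps, the DY method and the FR method (with $\sigma<1/2$) satisfy $\inf_k\|g_k\|>0$.*

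*Proof.* For planar vectors write $v\times v'=v_1v_2'-v_2v_1'$. Put

$$T=w\times g_w=\omega\times\nabla_\omega\Theta,\qquad J_k=w_k\times p_{w,k},\qquad G_k=\|g_k\|^2.$$

Since $\Theta$ is invariant under rotation by $2\pi/20$, its Taylor terms of degree below 20 in $\omega$ are radial. Hence $T=O(\|\omega\|^{20})$. Theorem 4.1 applies with $h_k=1$, and gives

$$J_{k+1}=J_k-\eta_kT_{k+1}/G_{k+1}. \tag{6.4}$$

*Step 1: The first step.* The function $m$ has a nonzero Taylor coefficient of some even degree $d\ge20$. The polynomial $\sum_j(\omega^TX_j)^d$ has a nonzero angular Fourier coefficient of order 20. Thus, at $z^{-2}=0$, there is a circle $\|\omega\|=r_0$ of arbitrarily small radius on which $T$ is not identically zero. Fix such an $r_0$. As $T$ vanishes on the symmetry axes, the open set

$$Z<z<2Z,\qquad b>Z,\qquad r_0/2<\|\omega\|<2r_0,\qquad Z^{-2}<|T|<2Z^{-2}$$

is nonempty for large $Z$. Take $x_0$ in this set, and let $v=\nabla_\omega\Theta$ at $x_0$.

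Along $x_0-tg_0/z_0^2$, for bounded $t$, we have $z=z_0+O(Z^{-3})$. The derivative of $f$ in $t$ is $-\nabla_\omega\Theta(\omega_0-tv)^Tv+O(Z^{-4})$. The line $\omega_0-tv$ is closest to the origin at some $t_*$, at distance $|T|/\|v\|\asymp Z^{-2}$. There $\nabla_\omega\Theta^Tv=O(Z^{-6})$.

Since $\Theta$ is strongly convex in $\omega$ near zero, the first stationary point has $t=t_*+O(Z^{-4})$. Its decrease ratio is $1/2+O(r_0^2)+o(1)$, so (3.2) holds. We obtain

$$\|\omega_1\|\asymp Z^{-2},\quad G_1\asymp Z^{-2},\quad f_1\asymp Z^{-1},\quad|J_0|\asymp Z^{-4},\quad\|p_0\|\asymp Z^{-1},\quad p_{z,0}=O(Z^{-3}).$$

Define $S_k=\sum_{j=1}^kz_j^{-2}/G_j$ and $U_k=\sum_{j=1}^k1/G_j$, so that $S_1\asymp1$. We claim that, for all $j\ge1$,

$$p_{z,j}\ge\frac{1-\sigma}{4}S_j,\qquad|J_j-J_0|\le\frac{|J_0|}2. \tag{6.5}$$

For $j=1$ this follows from (2.3), (4.1) and (6.4). Assume it for $1\le j\le k$.

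*Step 2: Size estimates.* We have $z_1\le\dots\le z_{k+1}$. Also $g_b<0$ when $z>0$, so $p_b>0$ and $b$ increases. For $1\le j\le k$, (4.2) and (6.5) give $U_j/z_j^2\le S_j\lesssim\|p_j\|\lesssim\sqrt{U_j}$. Therefore

$$U_j\lesssim z_j^4,\qquad\|p_j\|\lesssim z_j^2. \tag{6.6}$$

Let $i\le j$ be the last index with $g_{z,i}<0$. It exists because $g_{z,1}<0$. By (2.3), $\|\omega_i\|^2\lesssim1/z_i$, so $f_i\lesssim1/z_i$. Hence

$$p_{z,j}\le p_{z,i}\lesssim z_i^2\lesssim f_i^{-2}\le f_j^{-2}.$$

By (4.3), $z_{j+1}-z_j\lesssim(f_j-f_{j+1})/f_j^2\le1/f_{j+1}-1/f_j$. Summing, and using $f_j\gtrsim1/z_j$, we obtain

$$f_j\asymp1/z_j,\qquad\|\omega_j\|^2\lesssim1/z_j\qquad(1\le j\le k+1). \tag{6.7}$$

*Step 3: Steps that can reduce $p_z$.* Let $I$ be the set of indices $1\le j\le k+1$ with $\|\omega_j\|^2\ge1/(4z_j)$. Fix $j\in I$ with $j\le k$, and omit the index.

We have $\|w\|\asymp z^{-3/2}$ and $\|g_w\|\asymp z^{1/2}$, and the angle between these vectors is $o(1)$. Since $|g^Tp|\le2$ and $|g_z|+|g_b|\lesssim1/z$, (6.6) gives $|g_w^Tp_w|\lesssim z$. Together with $|w\times p_w|\le2|J_0|$, this yields

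$$\|p_w\|\lesssim z^{1/2}+|J_0|z^{3/2}.$$

Put $\Lambda=z^3+J_0^2z^5$. On the segment $x+tp$ with $0\le t\le1/\Lambda$, the variable $z$ changes by $O(1/z)$ and $w$ by $O(z^{-5/2})$. There the $ww$ block of $\nabla^2f$ is $O(z^2)$, the $zw$ block is $O(z^{-1/2})$, the $bw$ block vanishes, and the remaining entries are $O(1/z)$. Thus $|p^T\nabla^2f\,p|\lesssim\Lambda$ on the segment.

The second inequality of (4.3) now gives $a_j\gtrsim1/\Lambda$. By the first inequality and (6.7),

$$z_j^{-3}\lesssim(f_j-f_{j+1})(1+J_0^2f_j^{-2}).$$

Also, (2.3) and (4.1) give $p_{z,j}\lesssim S_j$ for all $1\le j\le k$, so $z_{k+1}\lesssim Z+S_k$. Summing over $I$, and bounding a possible last term by $O(Z^{-3})$, we find

$$\sum_{j\in I}z_j^{-3}\lesssim Z^{-1}+J_0^2z_{k+1}\lesssim S_{k+1}/Z. \tag{6.8}$$

*Step 4: Closing the induction.* For $j\notin I$, (2.3) gives $-g_{z,j}\ge z_j^{-2}/2$. For $j\in I$, the bound $G_j\gtrsim z_j^2\|\omega_j\|^2$ gives

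$$-g_{z,j}/G_j\ge z_j^{-2}/(2G_j)-O(z_j^{-3}).$$

By (4.1) and (6.8),

$$p_{z,k+1}\ge\Big(\frac{1-\sigma}{2}-O(Z^{-1})\Big)S_{k+1}.$$

This proves the first inequality of (6.5) at $k+1$, and hence also (6.6) at $k+1$.

Group the indices according to $2^iz_1\le z_j<2^{i+1}z_1$. From (6.4), (6.6) and (6.7),

$$|J_{k+1}-J_0|\lesssim\sum_{j=1}^{k+1}\frac{z_j^{-10}}{G_j}\lesssim\sum_{i\ge0}(2^iZ)^{-6}\lesssim Z^{-6}.$$

Since $|J_0|\asymp Z^{-4}$, the induction closes for large $Z$. Finally, for every $k\ge1$,

$$\|g_k\|\gtrsim z_k^2\|w_k\|\ge\frac{z_k^2|J_k|}{\|p_k\|}\gtrsim|J_0|>0.\qquad\square$$

### 6.4. Sharpness in the growth exponent and the depth

**Theorem 6.3.** *Let $\sigma<1/2$. For every $\nu>2$, there is a function satisfying Assumptions 1 and 2 with exponent $\nu$ on which the Hu-Storey hybrid has a strong Wolfe run with $\inf_k\|g_k\|>0$. Such a run also exists on a network with two hidden layers, the second one linear, and suitable admissible activations and losses.*

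*Proof.* We may assume that $\nu$ is rational. Put $\iota=(\nu-2)/3$ and $\gamma=(1+\iota)^{-1/4}$. Choose $C^2$ semialgebraic functions as follows.

- The activation $\varphi$ is odd, equals $t$ near zero and $1$ for $t\ge2$, and has $\varphi'>0$ on $(-2,2)$.
- The loss $\ell\ge0$ has bounded first and second derivatives and equals $u^{-2\iota/\nu}/\iota$ for $u\ge1$. Near zero, $\ell(u)+\ell(-u)=2\ell(0)+u^2/2$.
- The function $A(z)$ equals $|z|^{\nu/2}$ for $|z|\ge1$, with $A(z)=z^2$ everywhere if $\nu=4$.

Then

$$f(z,b,w)=\ell\big(A(z)\varphi(Z^\nu b)\big)+\ell\big(A(z)\varphi(w)\big)+\ell\big(-A(z)\varphi(w)\big)$$

satisfies both assumptions. For $\nu=4$, it is the loss of the network $2z_1z_2\varphi(bX_0+wX_1)$ on three samples, restricted isometrically to the invariant subspace $z_1=z_2=z/\sqrt2$. When $z$ is large, $Z^\nu b\ge2$ and $z^{\nu/2}|w|$ is small,

$$f=z^{-\iota}/\iota+z^\nu w^2/2+2\ell(0).$$

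Start at $z_0=Z$. Choose $Z^\nu b_0$ just below 2 with $Z^\nu\varphi'(Z^\nu b_0)=\nu/(2Z)$, and choose $w_0$ near zero with $g_w=Z^{-2-2\iota}/\gamma$. Then $g_z$ and $g_b$ both equal $-(1+o(1))Z^{-1-\iota}$. Up to factors $1+o(1)$,

$$p_0=\big(Z^{1+\iota}/2,\ Z^{1+\iota}/2,\ -1/(2\gamma)\big).$$

Choose the steps so that $w_k=(-1)^k\gamma z_k^{-\nu}$ for $k\ge1$. We show inductively that

$$P_k:=(-1)^{k+1}p_{w,k}=\frac{1+o(1)}{2\gamma},\qquad p_{z,k}=\Big(\frac12+o(1)\Big)z_k^{1+\iota}. \tag{6.9}$$

While these relations hold within a factor of two, the required step exists and increases $z$ by $o(1)$. After the first step, $Z^\nu b\ge2$ permanently. For $k\ge1$,

$$g_{w,k}=(-1)^k\gamma,\qquad g_{b,k}=0,\qquad g_{z,k}=-z_k^{-1-\iota}+\tfrac12\nu\gamma^2z_k^{-1-\nu}.$$

Thus $g_{k+1}^Tg_k<0$, the hybrid selects $\beta_k^{FR}$, and $h_k=1$ for $k\ge1$. Also $h_0=1+o(1)$, because $\|g_0\|=o(\|g_1\|)$. So (6.9) holds at $k=1$.

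For $k\ge1$, we have $P_{k+1}=\gamma/\|g_{k+1}\|^2-P_k$. The numbers $1/\gamma-\gamma/\|g_k\|^2$ are positive, decreasing and $o(1)$. The alternating series estimate gives the first relation in (6.9), and hence $a_k=(4\gamma^2+o(1))z_k^{-\nu}$.

From $z_{k+1}-z_k=a_kp_{z,k}$ and $p_{z,k+1}-p_{z,k}=(\gamma^{-2}+o(1))z_k^{-1-\iota}$, we obtain

$$p_{z,k+1}^2-p_{z,k}^2=\frac{1+o(1)}{2\gamma^4}z_k^{1+2\iota}(z_{k+1}-z_k)=\Big(\frac14+o(1)\Big)\big(z_{k+1}^{2+2\iota}-z_k^{2+2\iota}\big).$$

Summation gives the second relation.

It follows that $-g_k^Tp_k=1+o(1)$ and $g_{k+1}^Tp_k=o(1)$. The decrease of $f$ is $(1/2+o(1))a_k$ for $k\ge1$. For the first step, $a_0=(2\gamma^2+o(1))Z^{-\nu}$ and the decrease is at least $(1/4+o(1))a_0$. Hence (3.2) holds for large $Z$, while $\|g_k\|\ge\gamma$ for all $k\ge1$. □

## 7. Conclusions

Hybrid CG methods with Property (H) are globally convergent under the strong Wolfe line search on all admissible one-hidden-layer networks, with no assumption on the iterates. Each parent supplies one part of the proof. The FR or DY bound limits the growth of the directions, and the PRP or HS component shortens them when the gradient changes little. Theorems 6.1 and 6.2 show that either parent alone can fail on a network in this class.

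The counterexamples are qualitative. The loss gap in Theorem 6.1 and the gradient bound in Theorem 6.2 are small, and Theorem 6.1 uses specially chosen initial weights. Both examples need a slowly saturating output unit, and we do not know whether they have analogues with a logistic output.

For the method of [13], our guarantee covers the clipped formula with arbitrary strong Wolfe steps, and the original formula with exact strong Wolfe steps. Convergence on unpenalized logistic networks with two hidden layers remains open. For the full class with Property (H), Theorem 6.3 shows that a proof would need more than admissibility.
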